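# The Dimension of the Set of Best Rational $L_1$ Approximations

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

By Jackson's theorem [5], a continuous function on an interval has exactly one best $L_1$ approximation by polynomials of a given degree. This paper determines how badly uniqueness can fail when a denominator of degree $n$ is allowed. We show that the best $L_1$ approximations to a continuous function by real rational functions of type $(m,n)$ form a set of dimension at most $\lceil n/2\rceil$. When $m\ge n-2$, *this dimension is attained by a $C^\infty$ function*. We also show that analyticity does not restore finiteness: for every type with $n\ge1$, some analytic function has a whole arc of best approximations.

Examples of nonuniqueness in rational mean approximation were given in [3, 8]. In $L_2$ the number of local solutions has no uniform bound and there can be three global solutions; see [1, 2, 11]. For the $L_1$ norm, Wolfe [12] computed the second derivative of the error, obtained local uniqueness when it is positive definite, and showed that uniqueness is dense among analytic functions having a best approximation. Critical points are studied further in [13]. The dimension of the set of best $L_1$ approximations from a *linear* space is the subject of [7], and continua of best approximations occur for *complex* rational functions in the uniform norm [10]. We know of no earlier example of infinitely many best real rational $L_1$ approximations on an interval, and of no earlier bound for their dimension below the number $n$ of poles.

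The setting is that of [12]. We work on $[-1,1]$, and $\|\cdot\|$ is the $L_1$ norm. An approximating family is a map $A$ from an open set $S\subset E^N$ into $C[-1,1]$. We always assume that $A(x)(t)$ is real analytic on a neighborhood of $S\times[-1,1]$, and we put $F(x)=\|A(x)-f\|$. A point $x_0$ is *normal* if $A'(x_0,\cdot)$ is one to one and $\|A(x_\nu)-A(x_0)\|\to0$ implies $x_\nu\to x_0$. The range of $A'(x_0,\cdot)$ is the *tangent space*.

Let $P_j$ denote the real polynomials of degree at most $j$, and let
$$R_{m,n}=\{p/q\mid p\in P_m,\ q\in P_n,\ q>0\text{ on }[-1,1]\},$$
with the $L_1$ topology. The parameters are the coefficients of $p$ and $q$, subject to $q(0)=1$.

Suppose $p/q\ne0$ is in lowest terms and $\deg p=m$ or $\deg q=n$. Then its parameter is normal, and we call $p/q$ a *normal element*. Indeed, the variation $(\dot p,\dot q)\to\dot pq-p\dot q$ is an isomorphism onto $P_{m+n}$, so the tangent space is $P_{m+n}/q^2$. Also, if $p_\nu/q_\nu\to p/q$ and the $q_\nu$ are scaled to norm one, then the $p_\nu$ are bounded and every cluster point $(p^*,q^*)$ satisfies $p^*q=pq^*$. The same compactness argument shows that $R_{m-j,n-j}$ is closed in $R_{m,n}$.

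Dimension means topological dimension. We use two facts from [4, Chapters III and VII]. Topological dimension does not exceed Hausdorff dimension. A separable metric space that is a countable union of $F_\sigma$ sets of dimension at most $k$ has dimension at most $k$. The next two lemmas are also standard [5, 6, 12].

LEMMA 1. *A continuous function has exactly one best $L_1$ approximation from a Haar subspace of $C[-1,1]$.*

LEMMA 2. *If $A(x)\ne f$ almost everywhere, then $F$ has at $x$ the directional derivatives $F'(x,h)=\int\operatorname{sgn}(A(x)-f)\,A'(x,h)\,dt$. They vanish if $x$ is a local minimum.*

## DERIVATIVES

We need the formula of [12, Theorem 1] in a form that allows some roots of the error to be ignored.

LEMMA 3. *Let $f\in C^1[-1,1]$ and $\epsilon=A(x)-f$. Suppose that, for $x$ in an open set, $\tau_1(x)<\cdots<\tau_K(x)$ are simple roots of $\epsilon$ in $(-1,1)$ which depend continuously on $x$ and at which the signs $s_j=\operatorname{sgn}\epsilon'(\tau_j)$ alternate. Let $\sigma_x$ take the values $\pm1$ and jump only at the $\tau_j$, from $-s_j$ to $s_j$. Then $\tilde F(x)=\int\sigma_x\epsilon\,dt$ is of class $C^2$, and*
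$$\tilde F'(x,h)=\int\sigma_xA'(x,h)\,dt,$$
$$\tilde F''(x,h,h)=2\sum_{j}\frac{A'(x,h)(\tau_j)^2}{|\epsilon'(\tau_j)|}+\int\sigma_xA''(x,h,h)\,dt.\tag{1}$$
*Moreover $\tilde F(x)\le F(x)$, with equality if $\epsilon$ has no other roots.*

*Proof.* For continuous $g$, the derivative of $\int\sigma_xg\,dt$ with respect to the position of the $j$th jump is $-2s_jg(\tau_j)$. By the implicit function theorem, $\tau_j$ moves in the direction $h$ at the rate $-A'(x,h)(\tau_j)/\epsilon'(\tau_j)$. Apply this first with $g=\epsilon$, which vanishes at $\tau_j$, and then with $g=A'(x,h)$. The last assertion is clear. ∎

The factor 2 in (1) is missing from the formula as printed in [12]. The following observation will replace the second derivative test.

LEMMA 4. *Let $\Phi(y,z)$ be of class $C^1$ on a product of two open convex sets, and strictly convex in $z$. Suppose the graph of a $C^1$ map $y\to z(y)$, defined for all $y$, consists of stationary points of $\Phi$. Then $\Phi$ attains its minimum precisely on this graph.*

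*Proof.* The function $\Phi$ is constant on the graph, and $z(y)$ is the only minimum of $\Phi(y,\cdot)$. ∎

## UNIQUENESS

The part of Jackson's theorem that survives is, roughly, that half of the poles of a best approximation locally determine the rest. No smoothness of $f$ is needed.

THEOREM 1. *Let $k=\lceil n/2\rceil$ and $f\in L_1[-1,1]$.*

(i) *The denominators of the normal local best approximations to $f$ from $R_{m,n}$ lie in a countable union of Lipschitz images of subsets of $E^k$.*

(ii) *If $f$ is continuous, the set of all local best approximations to $f$ from $R_{m,n}$ has dimension at most $k$.*

*Proof.* Assume (i) for the moment. A local best approximation $p/q$ is best from the Haar space $P_m/q$. By Lemma 1 it is determined by $q$, and by the usual compactness argument it depends continuously on $q$. Thus the normal local best approximations form a set homeomorphic to the set of their denominators, which has dimension at most $k$. Every nonzero local best approximation is a normal one for some $R_{m-j,n-j}$. For each $j$ these form a difference of two closed subsets of the set in (ii), hence an $F_\sigma$ set. This gives (ii).

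We prove (i) for $n\geq 1$ and for the norm $\int|\cdot|\,w\,dt$, where $w$ is any positive continuous weight. A substitution $t=(t'+c)/(1+ct')$, $|c|<1$, turns the problem into one of the same kind with another $f$ and $w$. The denominator becomes $(1+ct')^nq(t)$, in which the coefficient of $t'^n$ is $c^nq(1/c)$. Among any $n+1$ values of $c$, one makes this coefficient nonzero. So it suffices to treat denominators of exact degree $n$, which we now take to be monic.

The sets $\{t\mid r(t)=f(t)\}$ belonging to two different rational functions $r$ have finite intersection. Hence only countably many of them have positive measure, and we discard the corresponding $r$. For each remaining local best approximation $r=p/q$ put $\sigma=w\operatorname{sgn}(r-f)$. Then $\sigma\in L_1$ depends continuously on $r$, and
$$\int\sigma g/q^2\,dt=0\quad(g\in P_{m+n}),\qquad(\tilde\sigma-\sigma)(\tilde r-r)\ge0,\tag{2}$$
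where $\tilde\sigma$ belongs to any other such approximation $\tilde r$.

*Step 1: a countable decomposition.* Let $z_1,\dots,z_d$ be the distinct roots of $q$, with multiplicities $\mu_i$. The function
$$C(z)=\int\frac{\sigma(t)\,dt}{q(t)^2(t-z)}$$
is analytic off $[-1,1]$ and is not identically zero. Let $e_i\ge0$ be the order of its zero at $z_i$. Put
$$e=\sum e_i,\qquad \ell_i=2\mu_i+e_i,\qquad W=\prod(t-z_i)^{\ell_i}.$$
Expanding $gq^2/W$ in partial fractions, we see from (2) that
$$\int\sigma g/W\,dt=0\tag{3}$$
for every complex polynomial $g$ of degree at most $m+n+e$. Writing $g=g(z_i)+(g-g(z_i))$, we obtain for such $g$
$$\int\frac{\sigma g\,dt}{W\,(t-z_i)}=\gamma_ig(z_i),\qquad\text{where }\gamma_i=\int\frac{\sigma\,dt}{W\,(t-z_i)}.$$
The choice $g=\prod_{j\ne i}(t-z_j)^{e_j}$ shows that $\gamma_i\ne0$. In the same way, $\int\sigma g\,q^{-2}(t-z_i)^{-1}dt=C(z_i)g(z_i)$ when $\deg g\le m+n$.

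Let $Z$ consist of the approximations with given values of $d$ and $e$. There are countably many such classes. Fix $r\in Z$. A nearby element of $Z$ has exactly one pole near each $z_i$, of the same multiplicity. The numbers $e_i$ cannot increase under a small perturbation and their sum is fixed, so they are also the same. The vectors of poles of the nearby elements lie in the real $d$-dimensional space $Y\subset\mathbb C^d$ of vectors having the same symmetry under conjugation as $z=(z_1,\dots,z_d)$.

*Step 2: a subspace of $Y$.* We split the indices in one of two ways. Below, $I$ and $J$ are disjoint sets of indices, each invariant under conjugation of the poles. We denote by $q_I$ the real polynomial, positive on $[-1,1]$, with simple roots $z_i$, $i\in I$, and similarly for $q_J$.

(a) If some pole is real or $\lceil d/2\rceil$ is even, we can take $|I|=\lceil d/2\rceil$ and let $J$ be its complement. Put $Y_0=\{\xi\in Y\mid\xi_i=0\text{ for }i\in I\}$.

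(b) Otherwise no pole is real and $d/2$ is odd. Set aside a pair $z_1$, $z_2=\bar z_1$, and split the rest so that $|I|=|J|=d/2-1$. Put $\kappa=(Cpq'q_J/q_I)(z_1)$. Choose a real line through $0$ in $\mathbb C$ on which $\kappa\xi_1^2\ge0$. Let $Y_0$ consist of the $\xi\in Y$ with $\xi_1$ on this line and $\xi_i=0$ for $i\in I$.

In both cases $Y_0$ has codimension $\lceil d/2\rceil\le k$.

CLAIM. *Let $r_\nu,\tilde r_\nu\to r$ in $Z$, with pole vectors $z_\nu\ne\tilde z_\nu$. Put $\delta_\nu=|\tilde z_\nu-z_\nu|$, and suppose $(\tilde z_\nu-z_\nu)/\delta_\nu\to\xi$. Then $\xi\notin Y_0$.*

By compactness of the unit sphere, the claim implies that on a neighborhood of $r$ in $Z$ the pole vector is a Lipschitz function of its image in $Y/Y_0$. Countably many such neighborhoods cover $Z$, so (i) follows.

*Step 3: two limits.* Suppose $\xi\in Y_0$, and put $\varphi_\nu=(\tilde\sigma_\nu-\sigma_\nu)/\delta_\nu$. If $g_\nu\to g$ are polynomials of degree at most $m+n+e$, then by (3)
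$$\int\frac{\varphi_\nu g_\nu}{W_\nu}\,dt=\int\tilde\sigma_\nu g_\nu\,\frac{W_\nu^{-1}-\tilde W_\nu^{-1}}{\delta_\nu}\,dt\ \longrightarrow\ -\sum_i\ell_i\gamma_i\xi_ig(z_i).\tag{4}$$
If the degrees are at most $m+n$, we have likewise
$$\int\frac{\varphi_\nu g_\nu}{q_\nu^2}\,dt\ \longrightarrow\ -2\sum_i\mu_iC(z_i)\xi_ig(z_i).\tag{5}$$

Let $u_\nu=\tilde p_\nu q_\nu-p_\nu\tilde q_\nu\in P_{m+n}$. Since $q_\nu\tilde q_\nu>0$ on $[-1,1]$, (2) gives $\varphi_\nu u_\nu\ge0$. By normality, $\|u_\nu\|$ is at least a constant times $\|\tilde q_\nu-q_\nu\|$, and hence at least a constant times $\delta_\nu$. Passing to a subsequence, we may assume
$$u_\nu/\|u_\nu\|\to u\ne0,\qquad\delta_\nu/\|u_\nu\|\to c\in[0,\infty).$$
Evaluating $u_\nu$ at the roots of $q_\nu$ gives
$$u(z_i)=c\,p(z_i)\,q'(z_i)\,\xi_i.\tag{6}$$
In particular $q_I$ divides $u$.

Write $u=u^0u^1$, where all roots of $u^0$ lie in $[-1,1]$ and $u^1>0$ there. Collect the roots of $u_\nu$ that tend to those of $u^0$. This gives real polynomials $u_\nu^0\to u^0$, of the same degree as $u^0$, with $u_\nu/u^0_\nu>0$ on $[-1,1]$ for large $\nu$. Thus $\varphi_\nu u_\nu^0\ge0$.

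*Step 4: the contradiction.* Apply (5) with $g_\nu=u_\nu^0u^1q_J/q_I$. These are polynomials of degree at most $m+n$, because $|J|\le|I|$. The integrand is at least a positive constant times $|\varphi_\nu u^0_\nu|$. On the right, the terms with $i\in I\cup J$ vanish. So the limit is $0$ in case (a), and by (6) it is $-4\mu_1c\kappa\xi_1^2\le0$ in case (b). We conclude that
$$\int|\varphi_\nu u_\nu^0|\,dt\to0.\tag{7}$$
In case (b) we also get $c\kappa\xi_1^2=0$. By (6), this forces $C(z_1)=0$ or $u(z_1)=0$.

Now choose $i$ with $\xi_i\ne0$, so that $i\notin I$, and put
$$g_\nu=u_\nu^0\prod_{j\notin I,\ j\ne i}(t-z_j).$$
Since $q_I$ divides $u^1$, we have $\deg u^0\le m+n-|I|$. In case (a) it follows that $\deg g_\nu\le m+n$. In case (b) it follows that $\deg g_\nu\le m+n+1$; and then either $C(z_1)=0$, so that $e\ge2$, or $u(z_1)=u(z_2)=0$, which lowers this bound by two.

Hence (4) applies in every case. Its left side tends to zero by (7). Its right side is $-\ell_i\gamma_i\xi_ig(z_i)\ne0$. This proves the claim and the theorem. ∎

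*Remark* 1. Both parts of Theorem 1 hold for every $f\in L_s$, $1<s<\infty$, with the $L_s$ norm. In the proof take $\sigma=w|r-f|^{s-1}\operatorname{sgn}(r-f)$, and use strict convexity in place of Lemma 1.

## NONUNIQUENESS

We now show that the bound is sharp. The best approximations can be written down explicitly. Here $T_l$ is the Chebyshev polynomial of degree $l$.

THEOREM 2. *Let $m\ge0$, and let $k\ge1$ be an integer with $2k\le n+1$ and $2k\le m+3$. Put $l=n+1-k$. There are a polynomial $p$ of degree $m$, a function $f\in C^\infty[-1,1]$, and a neighborhood $V$ of $0$ in $P_{k-1}$ such that the best $L_1$ approximations to $f$ from $R_{m,n}$ are precisely the functions*
$$r_v=\frac{p}{1+2T_lv+v^2},\qquad v\in V.$$
*They form a set of dimension $k$.*

*Proof.* Let $p=\prod_{i=1}^m(t-\cos i)$ and $\omega=pT_l$. Then $\omega$ has $m+l$ simple roots in $(-1,1)$, and $\omega(\cos(i\pi/M))\ne0$ for all integers $i$ when $M$ is odd. Put $L=m+2l+1$. The hypotheses give
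$$l\ge k,\qquad L\ge m+n+2,\qquad L\ge2n.$$
Throughout, $t=\cos\vartheta$, $\zeta=e^{i\vartheta}$, and $q_v=1+2T_lv+v^2\in P_n$.

*Step 1: an auxiliary polynomial.* There is a polynomial $w$, positive on $[-1,1]$, such that
$$\int\omega wg\sqrt{1-t^2}\,dt=0\qquad(g\in P_{m+l-1}).$$
Indeed, the moment vectors of the positive polynomials $w$ form a convex set. If this set did not contain $0$, separation would give a nonzero $g\in P_{m+l-1}$ with $\omega g\ge0$ on $[-1,1]$. Such a $g$ would vanish at all $m+l$ roots of $\omega$, which is impossible.

Expanding $\omega w$ in Chebyshev polynomials of the second kind, we get
$$\omega(t)w(t)\sin\vartheta=\operatorname{Im}G(\zeta),$$
where $G$ is a real polynomial divisible by $\zeta^{m+l+1}$. Fix an odd integer $M>\max(L+n,\ l+\deg G)$.

*Step 2: the sign functions.* For small $\eta>0$ and small $v\in P_{k-1}$ put
$$\alpha=1+\zeta^lv(t),\qquad\beta=1-2\zeta^lv(t)-\eta\,\zeta^{M-l}G(1/\zeta).$$
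Since $t=(\zeta+\zeta^{-1})/2$ and $l\ge k$, these are real polynomials in $\zeta$, of degrees at most $n$ and $M-L$ respectively. They have no roots in $|\zeta|\le1$, and $|\alpha|^2=q_v$ on the circle. As $L\ge 2n$, the product $\alpha^2\beta$ has degree at most $M$. Hence
$$B(\zeta)=\zeta^M\,\frac{\alpha(1/\zeta)^2\beta(1/\zeta)}{\alpha(\zeta)^2\beta(\zeta)}$$
is a finite Blaschke product. On the circle $B=\exp(i\Theta(\vartheta,v(t)))$, where, for small real $y$,
$$\Theta(\vartheta,y)=M\vartheta-4\arg(1+\zeta^ly)-2\arg\bigl(1-2\zeta^ly-\eta\,\zeta^{M-l}G(1/\zeta)\bigr).$$
This function is odd in $\vartheta$. It increases from $0$ to $M\pi$ on $[0,\pi]$, with positive derivative. Put $\Sigma(t,y)=\sin\Theta(\vartheta,y)$ for $0<\vartheta<\pi$.

The use of Blaschke products to produce orthogonal sign functions is classical; see [9]. For $g\in P_{L-2}$ we have
$$B\,\frac{g\sin\vartheta}{q_v^2}=\frac{\zeta^M\beta(1/\zeta)\,g\sin\vartheta}{\alpha^4\beta}.$$
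Here $\zeta^M\beta(1/\zeta)$ is divisible by $\zeta^L$, and $g\sin\vartheta$ is a Laurent polynomial of degree at most $L-1$. So the right side is analytic in the closed disc and vanishes at $0$. The same is then true with $B^j$, $j\ge1$, in place of $B$.

Integrate over the circle and take imaginary parts. This gives $\int_{-1}^1\sin(j\Theta)\,g/q_v^2\,dt=0$ for every $j\geq 1$. The Fourier sine series of $\operatorname{sgn}\sin\Theta$ converges boundedly, and therefore
$$\int_{-1}^1\operatorname{sgn}\Sigma(t,v(t))\,\frac{g(t)}{q_v(t)^2}\,dt=0\qquad(g\in P_{L-2}).\tag{8}$$

*Step 3: one function for all $v$.* We have $r_v(t)=R(t,v(t))$, where
$$R(t,y)=\frac{p(t)}{1+2T_l(t)y+y^2},\qquad R_y(t,0)=-2\omega(t).$$
The function $\Sigma(\cdot,0)$ has exactly $M-1$ roots $t_i=\cos\vartheta_i$ in $(-1,1)$. They are simple, and $\vartheta_i=i\pi/M+O(\eta)$. Writing $\beta_0$ for $\beta$ at $v=0$, we find
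$$\Theta_y(\vartheta,0)=-4\operatorname{Im}\zeta^l+4\operatorname{Im}\frac{\zeta^l}{\beta_0}=4\eta\operatorname{Im}\frac{\zeta^M\overline{G(\zeta)}}{\beta_0}.$$
At $\vartheta_i$ we have $\cos\Theta=(-1)^i$ and $\zeta^M=(-1)^i+O(\eta)$. Therefore
$$\Sigma_y(t_i,0)=-4\eta\,\omega(t_i)w(t_i)\sin\vartheta_i+O(\eta^2).$$
By the choice of $M$, we can now fix $\eta$ so small that $\Sigma_y$ and $R_y$ are nonzero and *of the same sign* at every $(t_i,0)$.

Near $(t_i,0)$ the equation $\Sigma=0$ defines an analytic curve $y=y_i(t)$ with $y_i'(t_i)\ne0$. Put $f_i(t)=R(t,y_i(t))$. Since $R$ and $\Sigma$ are monotone in $y$ in the same direction, $R(t,y)-f_i(t)$ has the sign of $\Sigma(t,y)$ near $(t_i,0)$.

Choose $f^*\in C^\infty[-1,1]$ so that $f^*=f_i$ near $t_i$, $p-f^*$ has the sign of $\Sigma(t,0)$ on $(-1,1)$, and $p-f^*\neq0$ at $\pm1$. The roots of $p-f^*$ are the $t_i$, and they are simple. For small $y$, all roots of $\Sigma(\cdot,y)$ in $(-1,1)$ are near the $t_i$. Consequently, for all small $v$,
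$$\operatorname{sgn}(r_v-f^*)=\operatorname{sgn}\Sigma(t,v(t))\qquad(-1<t<1).$$
Since $L-2\ge m+n$, it follows from (8) that every such $r_v$ is a stationary point of $F^*(x)=\|A(x)-f^*\|$.

*Step 4: local minimality.* The element $r_0=p/1$ is normal, and its tangent space is
$$P_{m+n}=\omega P_{k-1}\oplus P_{m+l-1}.$$
The derivative of $v\to r_v$ at $0$ is $v\to-2\omega v$, an isomorphism onto the first summand.

Consider a direction $h=(\dot p,\dot q)$ for which $u=A'(x_0,h)=\dot p-p\dot q$ is a nonzero element of the second summand; here $x_0$ is the parameter of $r_0$. Then $\deg\dot q\le l-1$. So $A''(x_0,h,h)=-2\dot qu$ has degree at most $m+2l-2$, and the integral in (1) vanishes by (8). The sum in (1) is positive, because $M-1>\deg u$. Thus the second derivative of $F^*$ is positive definite on these directions.

Use $v$ and these directions as local coordinates, and apply Lemma 4. We obtain a neighborhood $U$ of $p$ in $R_{m,n}$ on which $\|r-f^*\|\ge\|p-f^*\|$, with equality precisely when $r$ is one of the $r_v$.

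*Step 5: global minimality.* We move $f^*$ toward $p$, a variant of the device used in [12, Theorem 2]. Let $\chi$ be an odd $C^\infty$ function with $\chi(s)=s$ on $[0,1]$ and $1\le\chi(s)\le\min(s,2)$ for $s\ge1$. Put
$$f=p+\delta\,\chi\bigl((f^*-p)/\delta\bigr).$$
Any $r$ with $\|r-f\|\le\|p-f\|$ satisfies $\|r-p\|\le8\delta$, and so lies in $U$ if $\delta$ is small. For $r\in U$,
$$\|r-f\|\ge\|r-f^*\|-\|f^*-f\|\ge\|p-f^*\|-\|f^*-f\|=\|p-f\|.$$
Equality requires $r=r_v$ for some $v$. Conversely, if $\|r_v-p\|_\infty\le\delta$, then $f(t)$ lies between $r_v(t)$ and $f^*(t)$ for every $t$, and equality holds. Since $v\to r_v$ is an embedding near $0$, the proof is complete. ∎

Theorems 1 and 2, together with Lemma 1 for $n=0$, give our main result.

COROLLARY 1. *Let $m,n\ge0$ and $m\ge n-2$. The largest dimension of the set of best $L_1$ approximations from $R_{m,n}$ to a continuous function is exactly $\lceil n/2\rceil$, and it is attained by a $C^\infty$ function.*

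EXAMPLE 1. In $R_{0,1}$, the functions $1/(1+2at+a^2)$, with $|a|$ small, are all best approximations to one smooth function. In $R_{1,3}$ the same is true of the two-parameter family
$$\frac{t-\cos1}{1+2(2t^2-1)(a+bt)+(a+bt)^2},\qquad|a|+|b|\text{ small}.$$

## ANALYTIC FUNCTIONS

The function in Theorem 2 was patched together from separate arcs. An analytic function cannot be patched in this way, and one might expect it to have only finitely many best approximations. This is false, and not only for rational families.

THEOREM 3. *Let $x_0$ be a normal point of the analytic family $A$. Suppose the tangent space $\mathscr T$ at $x_0$ is a Haar space and does not contain all the functions $A''(x_0,h,h)$. Then there is a function $f$, analytic on $[-1,1]$, whose best $L_1$ approximations from $A(S)$ include a nondegenerate analytic arc.*

*Proof.* Let $u(t)\in E^N$ be the gradient of $A(x)(t)$ with respect to $x$ at $x_0$. By the Haar property, any $N$ vectors $u(t)$ at distinct points are independent.

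*Step 1: a singular second derivative.* We construct points $-1=t_0<\cdots<t_K=1$ with $K>N$, a function $\sigma$ equal alternately to $\pm1$ between them, and weights $\lambda_j>0$, with the following properties. Write $u_j=u(t_j)$, and let $Q$ be the matrix of the quadratic form $\int\sigma A''(x_0,\cdot,\cdot)\,dt$.

(a) $\int\sigma u\,dt=0$.

(b) The matrix $H=2\sum_{j=0}^K\lambda_ju_ju_j^T+Q$ is positive semidefinite, and its null space is spanned by a unit vector $h$.

(c) $\sigma(-1)\,u_0\cdot h<0<\sigma(1)\,u_K\cdot h$.

Take a function $g_0=A''(x_0,h_1,h_1)\notin\mathscr T$. Let $g_1$ be its best approximation from $\mathscr T$, and put $\sigma=\operatorname{sgn}(g_1-g_0)$. Then (a) holds and $h_1^TQh_1=-\|g_1-g_0\|<0$. The number of jumps of $\sigma$ is finite, and by (a) it is at least $N$.

The derivative of $\int\sigma u\,dt$ with respect to a jump at $t$ is $\pm2u(t)$. So we may reverse $\sigma$ on short intervals and restore (a) by moving $N$ jumps slightly. In this way we arrange that there are at least $2N$ jumps.

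At first put equal weights on the jumps and none on the endpoints. Then $H$ is positive definite for large weights and has a negative eigenvalue for small ones. So it is semidefinite and singular for some positive weights. Raising the weight at a jump where $u_j$ is not orthogonal to the null space lowers the nullity by one. We may therefore assume that the null space is spanned by one vector $h$.

We have $u_j\cdot h\ne0$ at more than $N$ jumps. Hence the equation $Hh=0$, that is,
$$2\sum\lambda_j(u_j\cdot h)u_j=-Qh,$$
can be restored after any small change in the data by adjusting $N$ of the weights slightly. The other eigenvalues of $H$ stay positive.

We use this freedom first to change $h$ so that $u(\pm1)\cdot h\ne0$. Next, if necessary, we reverse $\sigma$ on a short interval ending at $1$, restoring (a) as before, so that $\sigma\,u\cdot h$ has opposite signs at the two ends. We give small positive weights to the endpoints and to the new jump. Replacing $h$ by $-h$ if necessary, we obtain (a)–(c).

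Let $s_j$ be the direction of the jump of $\sigma$ at $t_j$, with $s_0=\sigma(-1)$ and $s_K=-\sigma(1)$. Put
$$a_j=s_j/\lambda_j,\qquad v_j=-(u_j\cdot h)/a_j.$$
By (c), $v_0>0$ and $v_K>0$. Since the interior $u_j$ span $E^N$, there are numbers $d_j$ with
$$d_0=v_0/2,\qquad d_K=-v_K/2,\qquad\sum s_jd_ju_j=0.$$
Choose $0<\beta\le1/4$ so small that $|u_j\cdot X|\le|a_jd_j|/2$ for $j=0,K$ and for all $X$ in the cylinder
$$\Omega=\{X\in E^N\mid |X\cdot h|<\beta,\ |X-(X\cdot h)h|<\beta\}.$$

*Step 2: confining the best approximations.* Let $c_1,\dots,c_K$ be the midpoints of the intervals $(t_{i-1},t_i)$. A nonzero element of $\mathscr T$ cannot alternate weakly in sign at $N+1$ points. Hence there is a $b>0$ with
$$\min_i\sigma(c_i)\,u(c_i)\cdot X\le-b|X|\qquad(X\in E^N).\tag{9}$$
Put $\alpha=b\beta/6$, and choose a polynomial $f_1$ with $f_1(t_j)=a_jd_j$ and $f_1(c_i)=-\alpha\sigma(c_i)$. Let
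$$\epsilon_0(t)=\pm g(t)\prod_j(t-t_j)\prod_i(t-c_i)^2,$$
where $g$ is a polynomial positive on $[-1,1]$, chosen with the sign so that $\sigma\epsilon_0\ge0$ and $\epsilon_0'(t_j)=a_j$. These conditions prescribe only the positive values $g(t_j)$. So $\|g\|$ can be made as small as we please while $\|g\|_\infty$ stays below a fixed bound. For small $\rho>0$ our function will be
$$f=A(x_0)-\epsilon_0+\rho f_1+\phi,\qquad\|\phi\|_\infty=O(\rho^2),\quad\|\phi'\|_\infty=O(\rho).\tag{10}$$

We show that $g$ can be fixed so that, for any such $\phi$ and all small $\rho$,
$$F(x)>F(x_0)\qquad\text{whenever }x\notin x_0+\rho\Omega.\tag{11}$$
Put $y=|x-x_0|$, so that $y\ge\beta\rho$, and write
$$F(x)=\int\sigma(A(x)-f)\,dt+2\int[\sigma(f-A(x))]_+\,dt.$$
By (a), the first term differs from its value at $x_0$ by $O(y^2)$. The second term is $O(\rho^2)$ at $x_0$, since its integrand is then $O(\rho)$ and vanishes except within $O(\rho)$ of the $t_j$.

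For small $\rho$ we have $|f-A(x_0)|\le3\alpha\rho+C(t-c_i)^2$, with $C$ independent of $g$ and $\rho$. Also $3\alpha\rho\le by/2$. By (9), for some $i$ and for $t$ near $c_i$,
$$\sigma(f-A(x))\ge by/2-C\bigl((t-c_i)^2+y|t-c_i|+y^2\bigr),$$
after enlarging $C$. So there are $c,y_0>0$, independent of $g$ and $\rho$, such that
$$F(x)-F(x_0)\ge cy^{3/2}-O(\rho^2)\qquad(\beta\rho\le y\le y_0).$$
This is positive for small $\rho$. For $y>y_0$, normality gives $\|A(x)-A(x_0)\|\ge\delta_0$ for some $\delta_0>0$. We fix $g$ so that $\|\epsilon_0\|<\delta_0/3$, and (11) follows.

*Step 3: the equations for a stationary arc.* We seek $\phi$ and functions $x,\tau_0,\dots,\tau_K$ of a parameter $\theta$ such that
$$\int_{-1}^1\sigma\,\nabla A(x)\,dt-2\sum_js_j\int_{t_j}^{\tau_j}\nabla A(x)\,dt=0,\qquad A(x)(\tau_j)=f(\tau_j).\tag{12}$$
When all $\tau_j$ lie in $(-1,1)$, the first expression is the gradient of the functional $\tilde F$ of Lemma 3. Put
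$$x=x_0+\rho X,\qquad\tau_j=t_j+\rho\xi_j,\qquad\phi(\tau_j)=\rho\eta_j.$$
After division by $\rho$, the equations become
$$QX-2\sum s_j\xi_ju_j=\rho(\cdots),\qquad u_j\cdot X+a_j(\xi_j-d_j)-\eta_j=\rho(\cdots),\tag{13}$$
where the dots stand for analytic functions of $X,\xi,\rho$. For $\rho=0$ a solution is $X=\theta h$, $\xi_j=d_j+v_j\theta$, $\eta_j=0$.

Omitting the terms $\eta_1,\dots,\eta_{K-1}$, write the linear part of the left side of (13) as
$$\mathcal L(X,\xi_1,\dots,\xi_{K-1})+\mathcal M_0(\xi_0,\eta_0)+\mathcal M_K(\xi_K,\eta_K)\in E^{N+K+1}.$$
The square matrix $[\mathcal L,\mathcal M_0]$ is invertible. Indeed, a null vector satisfies $HX=2\lambda_0\eta_0u_0$ and $u_K\cdot X=0$. Taking the inner product of the first relation with $h$ gives $\eta_0=0$. So $X$ is a multiple of $h$, and $X=0$ by (c). Then all $\xi_j$ vanish. In the same way $[\mathcal L,\mathcal M_K]$ is invertible.

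Let $\Pi$ be a linear map onto $E^2$ whose kernel is the range of $\mathcal L$. We may then define the $2\times2$ matrices
$$D_0=(\Pi\mathcal M_0)^{-1},\qquad D_K=(\Pi\mathcal M_K)^{-1}.$$

*Step 4: solving the equations.* We use Cousin's additive splitting to place the singularities of $\phi$ off the interval. Let $\mathscr B$ be the Banach algebra of power series in $\theta$ with real, absolutely summable coefficients. Let $\chi_++\chi_-=1$ be a real $C^\infty$ partition of unity on the unit circle, invariant under conjugation, with $\chi_-=0$ near $1$ and $\chi_+=0$ near $-1$. For $\psi\in\mathscr B^2$ define
$$\psi_\pm(\theta)=\frac1{2\pi i}\int_{|\zeta|=1}\frac{\chi_\pm(\zeta)\psi(\zeta)}{\zeta-\theta}\,d\zeta.$$
In the disc, $\psi=\psi_++\psi_-$, and the maps $\psi\to\psi_\pm$ are bounded on $\mathscr B^2$. Moreover, $\psi_-$ is real analytic on $[-3/4,\infty)$ and $\psi_+$ is real analytic on $(-\infty,3/4]$. On these rays the functions and their first derivatives are bounded by a constant times $\|\psi\|_{\mathscr B}$. For complex $|\theta|\ge2$, both functions are $O(\|\psi\|_{\mathscr B}/|\theta|)$.

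The graph of $\phi$ will be the plane curve
$$\gamma(s)=(s,0)+\rho D_0\,\psi_-\!\Bigl(\frac{s+1}{\rho v_0}-\frac12\Bigr)+\rho D_K\,\psi_+\!\Bigl(\frac{s-1}{\rho v_K}+\frac12\Bigr).$$
Since $v_0,v_K>0$, it is analytic for $-1-\rho v_0/4\le s\le1+\rho v_K/4$. We set
$$X=\theta h+X^*,\qquad(\tau_j,\rho\eta_j)=\gamma\bigl(t_j+\rho(d_j+v_j\theta+\xi_j^*)\bigr),\qquad\xi_0^*=\xi_K^*=0.$$
The unknowns $X^*$, $\xi^*=(\xi_1^*,\dots,\xi^*_{K-1})$ and $\psi$ have entries in $\mathscr B$.

For $j=0$ the argument of $\psi_-$ in this formula is exactly $\theta$, and for $j=K$ the argument of $\psi_+$ is exactly $\theta$. In every other occurrence, the function $\psi_\pm$, regarded as a function of $s$, is analytic and $O(\rho\|\psi\|_{\mathscr B})$ on a disc of fixed radius about $t_j$. Consequently (13) takes the form
$$\mathcal L(X^*,\xi^*)+\mathcal M_0D_0\psi_-+\mathcal M_KD_K\psi_+=\mathcal N_\rho(X^*,\xi^*,\psi),$$
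where $\mathcal N_\rho$ and its Lipschitz constant are $O(\rho)$ on the unit ball of $\mathscr B^{N+K+1}$.

The left side is an invertible operator on $\mathscr B^{N+K+1}$: applying $\Pi$ to it recovers $\psi$, and then $\mathcal L$ determines $(X^*,\xi^*)$. By the contraction principle, for small $\rho$ there is a solution of norm $O(\rho)$.

For this solution, $\gamma(s)=(s,0)+O(\rho^2)$ and $\gamma'(s)=(1,0)+O(\rho)$ on the real $s$-interval above. So $\gamma$ is the graph of a function $\phi$ that is analytic on $[-1,1]$ and satisfies (10). For real $|\theta|\le1/3$, equations (12) hold with every $\tau_j$ in $(-1,1)$. On this range $X(\theta)=\theta h+O(\rho)$ in the $C^1$ sense.

*Step 5: the arc is best.* For $x=x_0+\rho X$ with $X\in\Omega$, the error $A(x)-f$ is within $O(\rho)$ of $\epsilon_0$ in the $C^1$ norm. It has exactly one root near each $t_j$, and this root is simple. The roots near $\pm1$ do lie in $(-1,1)$, by the choice of $d_0$, $d_K$ and $\beta$. Form $\tilde F\le F$ from these $K+1$ roots, as in Lemma 3.

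By (1), $\tilde F''=H+O(\rho)$. Hence $\tilde F$ is strictly convex on each cross section of the cylinder on which $X\cdot h$ is constant. The arc $X(\theta)$ meets each cross section once, and by (12) it consists of stationary points. By Lemma 4, $\tilde F$ attains its minimum over the cylinder along this arc.

For $|\theta|$ below a fixed bound and $\rho$ small, we have $|u(c_i)\cdot X(\theta)|\le\alpha/2$ for all $i$. Near each $c_i$ it follows that
$$\sigma\,(A(x)-f)=|\epsilon_0|+\rho\,\sigma\,(u\cdot X-f_1)+O(\rho^2)>0.$$
So the error has no further roots, and $F=\tilde F$ on this part of the arc. These points therefore minimize $F$ on $x_0+\rho\Omega$, and by (11) they minimize it on $S$. Since $A$ is an immersion near $x_0$, their images form a nondegenerate analytic arc. ∎

COROLLARY 2. *For every $m\ge0$ and $n\ge1$, some function analytic on $[-1,1]$ has a continuum of best $L_1$ approximations from $R_{m,n}$.*

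*Proof.* The element $t^m/1$ is normal, with tangent space $P_{m+n}$. In the direction $\dot p=0$, $\dot q=t^n$, the second derivative of $A$ is $2t^{m+2n}\notin P_{m+n}$. ∎

*Remark* 2. Theorem 3 also applies at any normal point of the family of real exponential sums $\sum a_ie^{\lambda_it}$, since $t^2e^{\lambda_it}$ does not belong to the Haar space spanned by the functions $e^{\lambda_jt}$ and $te^{\lambda_jt}$.

*Remark* 3. Three questions are not settled here. For $m<n-2$ we have shown only that the largest dimension lies between $\lfloor(m+3)/2\rfloor$ and $\lceil n/2\rceil$. We do not know whether an analytic function can have a set of best rational approximations of dimension greater than one. Finally, the constructions use the $L_1$ norm in an essential way, and they do not decide whether the bound in Remark 1 is attained for $s>1$.
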